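# Submodularity and Off-Policy Safety in $l_1$ Regularized Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $l_1$ regularized temporal difference fixed point, the solution computed by the LARS-TD algorithm. With off-policy samples this fixed point need not be unique, although for a few bases, such as a single grid, it always is. In this paper we determine all such bases. For non-negative features, the fixed point is unique in every problem exactly when the $l_1$ cost of representing a function is the Lovász extension of a submodular set function. The regularized backup is then a monotone max-norm contraction. In particular, linearly independent non-negative features always give a P-matrix exactly when they are scaled indicators of pairwise nested or disjoint sets. Signed features allow a further possibility, in which the fixed point is always unique but value iteration can cycle. Finally, for any submodular basis of $k$ features, we show that $m$ off-policy samples give error $O((\log k/m)^{1/3})$, assuming only one-step coverage and a value function of bounded $l_1$ cost.

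## 1. Introduction

We consider policy evaluation with a large set of linear features. Kolter and Ng (2009) proposed to select among such features by adding an $l_1$ penalty to the fixed-point equation of Least-Squares Temporal Difference (LSTD) learning. Their algorithm, LARS-TD, finds the fixed point whenever the LSTD matrix is a P-matrix. Off-policy this condition can fail, and they exhibit a two-state chain with several fixed points. They also note, in a footnote, that it never fails when the basis is a single grid. A single grid leaves little to select, however, and their own off-policy experiment offers the algorithm features at five resolutions at once.

In this paper we ask which bases share the guarantee of a grid: a unique fixed point for every sampling distribution, transition matrix, reward, discount factor and penalty. The answer depends on the features themselves and not only on their span, and adding features to a bad basis can repair it. We give a complete classification, which for non-negative features reduces to submodularity. The resulting class includes nested grids, the basis of all intervals on a chain, and total variation penalties on graphs. These approximators are as stable as the averagers of Gordon (1995), but they are nonlinear, and they attain an error rate that averagers cannot match even in regression.

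Section 2 sets up the problem. Section 3 contains our main result, the classification, along with its consequences for P-matrices and for computation. Section 4 proves the finite-sample bound. We discuss related work in Section 5 and conclude in Section 6.

## 2. Background and Preliminaries

Let $S$ be a set of $n$ states. A *basis* is any matrix $\Phi\in\mathbb R^{n\times k}$. Its columns $\phi_1,\dots,\phi_k$ are the features, and they may be linearly dependent. An *instance* consists of a positive diagonal matrix $D$ of sampling weights, a stochastic matrix $P$, rewards $R\in\mathbb R^n$, a discount factor $\gamma\in[0,1)$ and a penalty $\beta>0$. We assume no relation between $D$ and $P$. A sample that visits every state is an instance, with visit counts in $D$ and empirical averages in $P$ and $R$. Samples that miss states are treated in Section 4. We write
$$M=D(I-\gamma P),\qquad A=\Phi^TM\Phi,\qquad z(X)=\sum_{s\in X}z_s .$$
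A *P-matrix* is one whose principal minors are all positive.

### 2.1. Review of $l_1$ Regularized Fixed Points

The fixed points of Kolter and Ng are the weights satisfying
$$w\in\arg\min_u\ \tfrac12\|\Phi u-(R+\gamma P\Phi w)\|_D^2+\beta\|u\|_1 .$$
Since dependent features can represent one function in several ways, we work with $v=\Phi w$. Define
$$N(v)=\min\{\|w\|_1:\Phi w=v\},\qquad L(y)=\arg\min_v\ \tfrac12\|v-y\|_D^2+\beta N(v),$$
with $N=\infty$ outside the span of $\Phi$. The regularized backup is $Tv=L(R+\gamma Pv)$, and $v$ is a fixed point exactly when
$$DR-Mv\in\beta\,\partial N(v).\tag{1}$$

We call $\Phi$ *safe* if every instance has exactly one fixed point $v$. We call it *stable* if, in every instance, the iterates $T^tv$ converge to a limit that does not depend on $v$. Since $T$ is continuous, stable bases are safe.

### 2.2. Active Subspaces

By linear programming duality, $N$ is the support function of the polyhedron $K=\{z:\|\Phi^Tz\|_\infty\le1\}$. For a non-empty face $G$ of $K$, the *active subspace* $U_G$ is the span of the features with $|\phi_j^Tz|=1$ throughout $G$. If the features are independent, every subset of them spans an active subspace.

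We use some standard polyhedral facts. The space $U_G$ is the orthogonal complement of the directions of $G$, and it is spanned by the normal cone $Q_G=\{v:G\subseteq\partial N(v)\}$. The function $N$ is linear on $Q_G$. The relative interior of $Q_G$ consists of the $v$ with $\partial N(v)=G$, and each face of $Q_G$ is another cone $Q_{G'}$.

If $v\in Q_G$ and $z\in G$, then $L(v+\beta D^{-1}z)=v$. Hence $L$ is affine on each of the polyhedra $Q_G+\beta D^{-1}G$, which together cover $\mathbb R^n$. Its linear part there is the $D$-orthogonal projection $\Pi_G$ onto $U_G$. Any such piece can be made to contain a fixed point. Take $v_0$ and $z_0$ in the relative interiors of $Q_G$ and $G$, and set
$$R=D^{-1}(Mv_0+\beta z_0).\tag{2}$$
Then $v_0$ is a fixed point, and $T(v_0+u)=v_0+\gamma\Pi_GPu$ for all small $u$.

## 3. Safe Bases for Regularized Fixed Points

Three kinds of subspace will appear.

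- A *grid* is the span of the indicators of disjoint sets, called cells, which need not cover $S$. We count $\{0\}$ as a grid.
- A *signed grid* is the span of vectors with entries in $\{0,1,-1\}$ and disjoint supports.
- A *centered grid* consists of the functions in a grid whose cell values $x_c$ satisfy one equation $\sum_ca_cx_c=0$, with all $a_c\ge0$.

### 3.1. The Unregularized Case

Call a subspace $U$ *regular* if there is no instance with $Mu\perp U$ for some non-zero $u\in U$. This says that ordinary LSTD on $U$ always has a unique solution. If the columns of $\Psi$ are independent and span $U$, then regularity is equivalent to
$$\det(\Psi^TM\Psi)>0\quad\text{in every instance},\tag{3}$$
because the determinant is continuous in $\gamma$ and positive at $\gamma=0$.

We define the *cells* of an arbitrary subspace $U$ by discarding the states where all of $U$ vanishes, and grouping the other states when all functions in $U$ agree on them. A function in $U$ is *generic* if its values on the cells are distinct and non-zero. Generic functions are dense in $U$.

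**Lemma 3.1** *A subspace is regular if and only if it is a signed grid or a centered grid.*

**Proof** Let $z=Mu$. Then $z_s>0$ wherever $u$ attains a positive maximum, and $z_s<0$ wherever it attains a negative minimum. Call a state *free* if $\gamma\min u<u_s<\gamma\max u$. At a free state we can give $z_s$ any real value by choosing $D_{ss}$ and row $s$ of $P$.

*Sufficiency.* Let $u\neq0$ lie in a signed grid. For some generator $b$, taken with the appropriate sign, $u=\|u\|_\infty b$ on the support of $b$. Then $b^Tz>0$, so $z$ is not orthogonal to $U$.

Now let $u\ne0$ lie in a centered grid, and suppose $z\perp U$. Then $z(c)=\theta a_c$ for some $\theta$ and all cells $c$. We may assume $\max u>0$. A cell attaining the maximum has $z(c)>0$, so $\theta>0$ and $a_c>0$. The defining equation then forces $\min u<0$. A cell attaining the minimum has $z(c')<0$, which contradicts $\theta a_{c'}\ge0$.

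*Necessity.* Let $U$ be regular, and let $\mathcal Y$ be the set of cells $c$ for which the linear form $z\mapsto z(c)$ is non-zero on $U^\perp$. Values on the other cells are unconstrained, so it suffices to describe the restriction $U'$ of $U$ to $\mathcal Y$. If $\mathcal Y$ is empty, $U$ is a grid. Otherwise, call two cells of $\mathcal Y$ *equivalent* if their forms are positive multiples of each other.

We claim that every generic $u\in U'$ takes both signs, and attains its maximum and minimum on equivalent cells. Suppose not. If $u$ has one sign, say positive, with its maximum on the cell $p$, choose $z\in U^\perp$ with $z(p)>0$. If it has both signs, with its maximum on $p$ and its minimum on an inequivalent cell $q$, choose $z\in U^\perp$ with $z(p)>0>z(q)$. Extend $u$ to the cells outside $\mathcal Y$ by a value in $(0,\max u)$. For $\gamma$ near one, every state in a cell other than $p$ (and $q$, in the second case) is free. On $p$ and $q$, the vector $Mu$ has the required sign for any $P$, and $D$ can scale it. So we can give $Mu$ the same cell sums as $z$. Then $Mu\perp U$, a contradiction that proves the claim.

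On each equivalence class the forms are proportional, with positive weights $a_c$. Replacing $u\in U'$ on each class by its $a$-weighted mean therefore gives another element $\bar u$ of $U'$. If $\bar u$ were non-constant, a small generic perturbation would have its maximum and minimum in different classes. If it were a non-zero constant, the perturbation would have one sign. So $\bar u=0$. Conversely, a function with mean zero on every class is orthogonal to $U^\perp$. Thus $U'$ consists exactly of such functions. In particular, each class has at least two cells.

If there is one class, $U$ is a centered grid. Suppose there are several, and that some class is not a pair of cells with equal weights. That class carries a mean-zero function $u$ with $\min u=-1$ and $\max u>1$: put $-1$ on every cell except one of smallest weight. On another class take a non-zero mean-zero function $u'$, with sign and scale chosen so that
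$$\max u'\le-\min u',\qquad 1<-\min u'<\max u .$$
A small generic perturbation of $u+u'$ contradicts the claim. So every class is a pair with equal weights, and $U$ is a signed grid. □

### 3.2. $l_1$ Regularization

We now pass from subspaces to bases, using a theorem of Robinson (1992). Let $\pi$ be the Euclidean projection onto a non-empty polyhedron and let $J$ be a square matrix. The map $x\mapsto J\pi(x)+x-\pi(x)$ is affine on the sum of each face and its normal cone. The theorem states that this map is a homeomorphism of $\mathbb R^n$ if and only if the determinants of these pieces all have the same non-zero sign.

**Theorem 3.2** *Let $\Phi$ be any basis.*

*(i) It is safe if and only if each active subspace is a signed grid or a centered grid. The fixed point is then continuous and piecewise linear in $\beta$.*[1]

*(ii) It is stable if and only if each active subspace is a signed grid. In that case $L$ is non-expansive in the max norm, so $T$ is a $\gamma$-contraction.*

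**Proof** (i) Suppose that $U_G$ is not regular, so that $Mu\perp U_G$ for some instance and some non-zero $u\in U_G$. This says that $\gamma\Pi_GPu=u$. With the rewards (2), $v_0+tu$ is a fixed point for all small $t$, so $\Phi$ is not safe.

Suppose instead that every $U_G$ is regular. Condition (1) says that $z=DR-Mv$ lies in $\beta K$ and that $v$ is normal to $\beta K$ at $z$. Writing $x=z+v$ and letting $\pi$ project onto $\beta K$, we see that fixed points correspond bijectively to solutions of
$$M^{-1}\pi(x)+x-\pi(x)=M^{-1}DR .$$
Let $\Psi$ have orthonormal columns spanning $U_G$. On the piece belonging to $G$, the left side has linear part $M^{-1}(I-\Psi\Psi^T+M\Psi\Psi^T)$. The matrix in parentheses is block triangular with respect to $U_G^\perp\oplus U_G$, so the determinant of the piece is $\det(\Psi^TM\Psi)/\det M$. By (3) these determinants all have one sign, and Robinson's theorem gives a unique solution. This solution is continuous and piecewise affine in $R$, and $v(\beta,R)=\beta\,v(1,R/\beta)$ gives the dependence on $\beta$. Lemma 3.1 now yields (i).

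(ii) Projection onto a signed grid takes signed weighted averages, so its max norm is at most one. If every $U_G$ is a signed grid, we split a segment $[y,y']$ among the pieces of $L$ and obtain $\|L(y)-L(y')\|_\infty\le\|y-y'\|_\infty$. Hence $\Phi$ is stable.

Conversely, let $\Phi$ be stable, and suppose some $U_G$ is not a signed grid. By (i) it is a centered grid. It has at least two positive coefficients, and not just two equal ones, so the smallest positive coefficient $a_p$ satisfies $\sum_ca_c>2a_p$. Let $d_c$ be the total sampling weight of cell $c$. The function $u=\Pi_G\mathbf 1$ takes on $p$ the value
$$u_p=1-\frac{a_p}{d_p}\cdot\frac{\sum_ca_c}{\sum_ca_c^2/d_c}.$$
As $d_p\to0$ this tends to $1-\sum_ca_c/a_p<-1$. Fix $D$ with $u_p<-1$, let every state move to one state of $p$, and set $\gamma=-1/u_p$. Then $\gamma\Pi_GPu=-u$. With the rewards (2), $T$ exchanges $v_0+tu$ and $v_0-tu$ for small $t$, contradicting stability. □

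[1] The failures of safety also occur for finite samples. In our constructions $P$ can be taken entrywise positive. For fixed $\gamma>0$ and positive $P$, each row of $M$ ranges over an open convex set, and the determinant in (3) is affine in each row. If it were non-negative everywhere and zero somewhere, it would vanish identically, yet it is positive near $P=I$. So it is negative for some rational $D$ and $P$, which come from a sample after scaling. The face $G=K$ has the opposite sign, so by Robinson's theorem existence or uniqueness fails for some $R$.

### 3.3. Non-negative Features and Submodularity

For non-negative features the classification takes a simpler form. Let $F(X)=N(\mathbf 1_X)\in[0,\infty]$ be the cost of representing a set $X\subseteq S$.

**Theorem 3.3** *For a basis with non-negative entries, the following are equivalent.*

*(a) It is safe.*

*(b) It is stable.*

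*(c) Every active subspace is a grid.*

*(d) For every $v\in\mathbb R^n$,*
$$N(v)=\int_0^\infty\big[F(\{v>t\})+F(\{v<-t\})\big]\,dt .\tag{4}$$

*When these hold, $L$ is monotone and $F$ is submodular, that is, $F(X\cup Y)+F(X\cap Y)\le F(X)+F(Y)$.*

The right side of (4) is the Lovász extension of $F$, applied to the positive and negative parts of $v$. We therefore call these bases *submodular*.

**Proof** Theorem 3.2 gives (c) ⇒ (b) ⇒ (a).

(a) ⇒ (c). The features spanning $U_G$ sum to a non-negative vector that is positive wherever some element of $U_G$ is non-zero. In a signed grid, this forces each generator to have one sign. In a centered grid, it forces the whole space to vanish on the cells with $a_c>0$. In both cases $U_G$ is a grid.

(c) ⇒ (d). If $N(v)=\infty$, some level indicator of $v$ lies outside the span of $\Phi$, and both sides of (4) are infinite. Otherwise let $G=\partial N(v)$, and let $h$ be non-decreasing with $h(0)=0$. For $0\le\theta<1$, the function $v_\theta=(1-\theta)v+\theta\,h\circ v$ has the same ties and the same zeros as $v$. It therefore belongs to exactly the same grids as $v$, and in particular to $U_G$.

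If $v_\theta$ reached a proper face $Q_{G'}$ of $Q_G$, then $v$ would belong to the grid $U_{G'}$. This is impossible, since a relative interior point of a cone is not in the span of a proper face. So $v_\theta$ stays in $Q_G$, and in the limit $h\circ v\in Q_G$. In particular $Q_G$ contains $\mathbf 1_{\{v>t\}}$ and $-\mathbf 1_{\{v<-t\}}$ for all $t>0$. These functions integrate to $v$, and $N$ is even and is linear on $Q_G$, which proves (4).

(d) ⇒ (c). Every $z\in K$ satisfies $|z(X)|\le F(X)$. Comparing $z^Tv=N(v)$ with (4) shows that, for $z\in\partial N(v)$ and $t>0$,
$$z(\{v>t\})=F(\{v>t\}),\qquad z(\{v<-t\})=-F(\{v<-t\}).\tag{5}$$
Take a generic $v$ in the relative interior of $Q_G$. By (5), its signed level indicators lie in $Q_G$. Their differences give the indicator of every cell of $U_G$, so $U_G$ is a grid.

Finally, projections onto grids have non-negative entries, so $L$ is monotone. By (4) and the triangle inequality,
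$$F(X\cup Y)+F(X\cap Y)=N(\mathbf 1_X+\mathbf 1_Y)\le F(X)+F(Y).\qquad\square$$

### 3.4. P-matrices, overlapping features, and computation

We can now say which bases always meet the hypothesis of Kolter and Ng's correctness theorem. A family of sets is *laminar* if any two of its members are nested or disjoint.

**Corollary 3.4** *For linearly independent features, $A$ is a P-matrix in every instance if and only if $\Phi$ is safe. If the features are also non-negative, this holds if and only if they are positive multiples of the indicators of a laminar family. Bases of this last form are safe even when they are linearly dependent.*

**Proof** For independent features every subset spans an active subspace, and its determinant (3) is a principal minor of $A$. This proves the first statement. A non-negative feature spans a grid only if it is a multiple of an indicator. Two sets that are neither nested nor disjoint span a two-dimensional space with three cells, which is not a grid. Conversely, any laminar family spans a grid, whose cells are obtained by removing from each member the smaller members it contains. Subfamilies of a laminar family are laminar, so Theorem 3.3 applies. □

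The mountain car basis of Kolter and Ng has a constant and radial basis functions on five nested grids. Replacing each radial basis function by the indicator of its cell gives a safe basis, whatever scale is assigned to each feature.

Among signed bases, the Haar basis on four or more states is unsafe. The constant and a wavelet supported on half the states span the space $x_1+x_2-2x_3=0$, which is not regular. On the other hand, every subset of the contrasts $\mathbf 1_{\{j\}}-\mathbf 1_{\{n\}}$, $j<n$, spans a centered grid. For $n\ge3$ they give a P-matrix in every instance, and yet they are not stable.

A three-state chain shows how overlap causes trouble. Take the features $\mathbf 1_{\{1,2\}}$ and $\mathbf 1_{\{2,3\}}$, let $D=I$, and let every state move to state 2. Then
$$A=\begin{bmatrix}2-2\gamma&1-2\gamma\\1-2\gamma&2-2\gamma\end{bmatrix},\qquad\det A=3-4\gamma .\tag{6}$$
Now use the indicators of *all* intervals of a chain $\{1,\dots,n\}$. With $v_0=v_{n+1}=0$, we have
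$$N(v)=\tfrac12\sum_{s=0}^n|v_{s+1}-v_s|.$$
Indeed, the right side is a norm equal to one on each feature, and splitting the level sets of $v$ into maximal intervals attains it. This norm satisfies (4). So the larger basis is safe, although $A$ still contains the negative minor (6) when $\gamma>3/4$. The same argument applies to total variation on any connected graph with one vertex pinned to zero, using the features $\mathbf 1_X/\mathrm{cut}(X)$.

For indicator features, failure does not require a discount factor close to one.

**Proposition 3.5** *If a basis of scaled indicators is not safe, then for every $\gamma\in(1/2,1)$ some instance with that discount factor has infinitely many fixed points.*

**Proof** Some $U_G$ is not a grid. Give each of its cells the $0/1$ vector $x_c$ recording which of the spanning sets contain it. These vectors are distinct, non-zero and linearly dependent. Write a minimal dependence as an equality of two sums with positive coefficients $a_c$.

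There is a cell $p$ in this dependence such that the coefficients on the opposite side total at least $2a_p$. If the side with the smaller total has two or more terms, take its smallest. Otherwise the dependence reads $x_q=\sum_ca_cx_c$, with at least two terms on the right. If some $a_c\le1/2$, take that cell. If not, the $x_c$ have disjoint supports, so every $a_c=1$, and we take $p=q$.

Extend the other cells of the dependence to a set $\mathcal B$ whose vectors form a maximal independent set. Values of $u\in U_G$ can be prescribed freely on $\mathcal B$. Prescribe 1 on the side opposite $p$ and a small positive value on the rest of $\mathcal B$. Then $u_p>1/\gamma$, so all states in $\mathcal B$ are free. After fixing $D$ and $P$ elsewhere, we can therefore choose them on $\mathcal B$ so that $z=Mu$ satisfies $\sum_cz(c)x_c=0$. This means $Mu\perp U_G$, and we conclude as in Theorem 3.2. □

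**Policy iteration and computational complexity.** On a submodular basis over state-action pairs, regularized policy iteration cannot oscillate. The argument is the usual one for monotone approximators (Bertsekas, 2011). If a new policy is greedy for the current fixed point $v$, its backup satisfies $T'v\ge v$, so its fixed point is at least $v$. There are finitely many policies, so the values become constant. The limit is the unique fixed point of the greedy backup, which is again a contraction.

Iterating $T$ reduces the error by a factor $\epsilon$ in $O(\log(1/\epsilon)/(1-\gamma))$ lasso fits. An algorithm that is polynomial in the bit length of $\gamma$ would also solve simple stochastic games in polynomial time.

**Proposition 3.6** *Computing the values of a simple stochastic game reduces in polynomial time to computing the fixed point for two nested grids of scaled indicators, with $D=I$.*

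**Proof** Such a game has $q$ vertices. Two are sinks, of values 0 and 1. The value of each other vertex is the maximum, minimum or average of the values of two successors. We may assume that all strategies reach a sink with probability one. The values $x^\star$ are then the unique solution of these equations, and have denominators at most $4^q$ (Condon, 1992).

Set $1-\gamma=2^{-10q}$ and $\beta=4(1-\gamma)$. For each vertex $g$ create a coarse cell $X_g=\{g_0,g_1,g_2,g_3\}$, with features $3\cdot\mathbf 1_{X_g}$, $3\cdot\mathbf 1_{\{g_0\}}$ and $\mathbf 1_{\{g_i\}}$ for $i=1,2,3$. The state $g_0$ moves to itself. Moving to a vertex will mean moving to its state with index 0, and the other transitions are as follows.

- At a max or min vertex, $g_1$ and $g_2$ move to the two successors. The state $g_3$ moves to the 1-sink for max, and to the 0-sink for min.
- At an average vertex, $g_1,g_2,g_3$ each move to a uniformly random successor.
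- At a sink, $g_1,g_2,g_3$ move to the 0-sink, with reward equal to the sink's value.

All other rewards are zero. The map $L$ is monotone, non-expansive, fixes zero and acts on each coarse cell separately. So $T$ preserves the functions with values in $[0,1]$ that vanish on the cell of the 0-sink, and the fixed point $v$ is such a function.

Let $x_g=v(g_0)$, and let $y_i$ and $z_i=y_i-v(g_i)$ be the target and residual at $g_i$. Since $|z_0|\le1-\gamma<\beta/3$, the feature of $g_0$ has weight zero, so the coarse feature contributes exactly $x_g$. By the optimality conditions, $z_i$ is then $y_i-x_g$ clipped to $[-\beta,\beta]$ for $i=1,2,3$. The condition for the coarse feature gives $|z_1+z_2+z_3|\le\beta/3+\beta/4<\beta$. Hence $x_g$ is within $\beta$ of the median of $y_1,y_2,y_3$, for otherwise two of the residuals would both equal $\beta$ or both equal $-\beta$.

It follows that $x$ satisfies each equation of the game to within $3\beta$. Let the maximizer play greedily for $x$ and the minimizer greedily for $x^\star$. At each vertex, $x-x^\star$ exceeds its expectation at the next vertex by at most $3\beta$. The expected number of vertices visited is at most $q2^q$, so $x-x^\star\le3\beta q2^q$. Exchanging the roles gives the matching lower bound. This error is below $16^{-q}/2$, so rounding recovers $x^\star$. □

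## 4. Learning from Off-Policy Samples

We next show that submodular bases remain robust to irrelevant features off-policy. Suppose we observe $m$ independent triples $(s_i,r_i,s_i')$ with $s_i\sim\mu$ and $s_i'\sim P(s_i,\cdot)$. The rewards have conditional mean $R(s_i)$ and are scaled so that $|r_i|\le1-\gamma$. The true value function $V=(I-\gamma P)^{-1}R$ then lies in $[-1,1]^S$. With $\lambda=\beta/m$, a sample fixed point is any
$$\hat v\in\arg\min_u\ \frac1{2m}\sum_{i=1}^m\big(u(s_i)-r_i-\gamma\hat v(s_i')\big)^2+\lambda N(u).\tag{7}$$
Most states may be unvisited, so $\hat v$ need not be unique. We write $\hat\mu$ for the empirical distribution of the $s_i$, and $\|\cdot\|_\mu$ and $\|\cdot\|_m$ for the $L_2$ norms under $\mu$ and $\hat\mu$.

**Theorem 4.1** *Let $\Phi$ be submodular with entries in $[0,1]$. Suppose that $N(V)\le W$, where $W\ge1$, and that $P(s,s')\le C\mu(s')$ for all $s,s'$. For $\delta\in(0,1)$ put*
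$$H=\frac C{(1-\gamma)^2},\qquad\ell=4\log(2k+1)+\log\frac6\delta,\qquad\lambda_0=64\,W^{1/3}\Big(\frac{H\ell}m\Big)^{2/3}.$$
*Sample fixed points exist for every $\lambda>0$. With probability at least $1-\delta$, for every $\lambda\ge\lambda_0$, all of them satisfy $\|\hat v-V\|_\mu\le6\sqrt{H\lambda W}$. At $\lambda=\lambda_0$ this reads*
$$\|\hat v-V\|_\mu\le48\,H^{5/6}\Big(\frac{W^2\ell}m\Big)^{1/3}.$$

The theorem makes no assumption on the eigenvalues of $A$, and it does not require Bellman backups to have small cost. Submodularity cannot be dropped. In example (6), take $\mu$ uniform, $\gamma=3/4$ and $R=(-\frac14,\frac14,-\frac14)$. Then $C=3$ and $V=(\frac12,1,\frac12)$ has cost one. But $\Phi^TR=0$, so for any fixed $\lambda>0$ the zero function is a sample fixed point with probability tending to one.

### 4.1. Counting level sets

Since the features are bounded by one, $N(v)\ge\|v\|_\infty$, and so $F(X)\ge1$ for non-empty $X$. The dependence on $\log k$ comes from the following count.

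**Lemma 4.2** *At most $(2k+1)^{2f}$ sets $X$ have $F(X)\le f$.*

**Proof** Let $G=\partial N(\mathbf 1_X)$ and $z\in G$. The set $X$ is a union of cells of the grid $U_G$, and small perturbations of $\mathbf 1_X$ within $U_G$ still have $z$ as a subgradient. We apply (5) to three such perturbations. Raising a cell $c\subseteq X$ gives $z(c)=F(c)\ge1$. Lowering a cell outside $X$ gives $z(c)=-F(c)\le-1$. Raising the union $Y$ of the outside cells gives $z(X\cup Y)\ge0$.

So there are at most $z(X)=F(X)$ cells inside $X$, and at most $-z(Y)\le F(X)$ outside. Thus $X$ is determined by $d\le2f$ features spanning $U_G$, together with a subset of its $d$ cells. The number of choices is at most $\sum_{d\le2f}\binom kd2^d\le(2k+1)^{2f}$. □

### 4.2. Proof of the error bound

**Proof of Theorem 4.1** *Existence and range.* Suppose the targets in a regression lie in $[-b,b]$. Clipping $u$ to this interval does not increase the squared error, and by (4) it strictly lowers $N$ if it changes $u$. So all minimizers lie in $[-b,b]^S$. Hence $\|\hat v\|_\infty\le1-\gamma+\gamma\|\hat v\|_\infty$, which gives $\|\hat v\|_\infty\le1$. Kakutani's theorem on $[-1,1]^S$ gives existence. If $m<8\ell$ the claimed bound exceeds 2, so we assume $m\ge8\ell$. Then $\lambda\ge128\ell/m$.

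*Concentration.* Below, $X$ and $X'$ range over non-empty sets of finite cost. Grouping the sets by $j=\lfloor F(X)\rfloor$, Lemma 4.2 gives
$$\sum_Xe^{-\ell F(X)}\le\sum_{j\ge1}(2k+1)^{4j}e^{-\ell j}\le\delta/5 .$$
Consider the inequalities
$$\Big|\frac1m\sum_{i:s_i\in X}\big(r_i-R(s_i)\big)\Big|\le(1-\gamma)\sqrt{2\hat\mu(X)F(X)\ell/m},$$
$$\Big|\frac1m\sum_{i:s_i\in X}\big(\mathbf 1_{X'}(s_i')-P(s_i,X')\big)\Big|\le\sqrt{\hat\mu(X)\big(F(X)+F(X')\big)\ell/(2m)},$$
$$\mu(X)\le2\hat\mu(X)+8F(X)\ell/m .$$
By Hoeffding's inequality, conditionally on the $s_i$, the first two fail with probabilities at most $2e^{-\ell F(X)}$ and $2e^{-\ell(F(X)+F(X'))}$. By the multiplicative Chernoff bound, the third fails with probability at most $e^{-\ell F(X)}$. So all of them hold with probability at least $1-\delta$, and we work on this event.

Put $B=153HW$ and $\tau=2B\ell/m$. For $v\in[-1,1]^S$ with $N(v)\le B$, define the noise
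$$\xi_i=r_i+\gamma v(s_i')-(R+\gamma Pv)(s_i).$$
Integrate the second inequality over the level sets of $v$, using (4) and Jensen's inequality, and combine it with the first. This gives
$$\Big|\frac1m\sum_{i:s_i\in X}\xi_i\Big|\le\sqrt{\hat\mu(X)(2F(X)+B)\ell/m}\le\sqrt{\tau\hat\mu(X)F(X)} .$$
Now let $e$ be any function of finite cost. Integrating over its level sets and applying the Cauchy–Schwarz inequality gives
$$\frac1m\sum_i\xi_i\,e(s_i)\le\sqrt{\tau\|e\|_mN(e)} .\tag{8}$$
Integrating the third inequality over the same level sets, against $2t\,dt$, gives
$$\|e\|_\mu^2\le2\|e\|_m^2+16\|e\|_\infty N(e)\ell/m .\tag{9}$$

*A contraction.* Fix a solution $\hat v$ of (7). For $y\in\mathbb R^m$ let
$$\hat L(y)=\arg\min_u\ \frac1{2m}\sum_i(u(s_i)-y_i)^2+\lambda N(u)+\frac{\lambda W}{4n}\|u-\hat v\|_2^2 .$$
This is the map $L$ for a positive $D$, applied to weighted averages of the $y_i$ and $\hat v(s)$ at each state. By Theorems 3.2 and 3.3 it is non-expansive in the max norm. So $\hat Tv=\hat L\big((r_i+\gamma v(s_i'))_i\big)$ is a $\gamma$-contraction. It preserves $[-1,1]^S$ by clipping, and its fixed point is $\hat v$.

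*One regression.* Let $y_i=V(s_i)+\xi_i+h_i$, with $\xi$ as above and $h$ arbitrary, and let $e=\hat L(y)-V$. Compare the objective at $\hat L(y)$ with its value at $V$, where the last term is at most $\lambda W$. Since $N(e)\le N(\hat L(y))+W$, we get
$$\tfrac12\|e\|_m^2+\lambda N(e)\le\frac1m\sum_i(\xi_i+h_i)e(s_i)+3\lambda W .$$
By (8), the terms in $\xi$ contribute at most $\frac12\lambda N(e)+\frac18\|e\|_m^2+\tau^2/(2\lambda^2)$. The terms in $h$ contribute at most $\frac18\|e\|_m^2+2\|h\|_\infty^2$. The condition $\lambda\ge\lambda_0$ ensures $\tau^2/(2\lambda^2)\le\lambda W$, so
$$\tfrac14\|e\|_m^2+\tfrac12\lambda N(e)\le4\lambda W+2\|h\|_\infty^2 .\tag{10}$$
Let $u^0$ be the fit when $h=0$. Its error has $\|e\|_m^2\le16\lambda W$ and $N(e)\le8W$. Its targets lie in $[-3,3]$, so $\|e\|_\infty\le4$. Then (9) gives
$$\|u^0-V\|_\mu^2\le32\lambda W+512W\ell/m\le36\lambda W .\tag{11}$$

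*An invariant set.* Let $\eta=6\sqrt{H\lambda W}$, and let $\mathcal V$ be the closed set of $v\in[-1,1]^S$ with $N(v)\le B$ and $\|P(v-V)\|_\infty\le\eta$. It contains $V$. For $v\in\mathcal V$, the targets defining $\hat Tv$ have the form above, with $h_i=\gamma(P(v-V))(s_i)$. So (10) gives
$$N(\hat Tv)\le9W+4\eta^2/\lambda\le B,$$
and non-expansiveness gives $\|\hat Tv-u^0\|_\infty\le\gamma\eta$. The coverage assumption implies $\|Pe\|_\infty\le\sqrt C\|e\|_\mu$ for all $e$. Therefore, by (11),
$$\|P(\hat Tv-V)\|_\infty\le\gamma\eta+6\sqrt{C\lambda W}=\eta .$$
Thus $\hat T$ maps $\mathcal V$ into itself, and its fixed point $\hat v$ lies in $\mathcal V$. Taking $v=\hat v$ and using $C\ge1$, we conclude that $\|\hat v-V\|_\mu\le\gamma\eta+6\sqrt{\lambda W}\le\eta$. □

For the interval basis and $\gamma=0$, the problem is regression of a function of bounded variation. In the standard Gaussian model the minimax error for that problem has order $m^{-1/3}$. Estimators that are linear in the responses, which include all averagers, cannot improve on $m^{-1/4}$ (Donoho & Johnstone, 1998). Theorem 4.1 attains the exponent $1/3$ off-policy for every $\gamma<1$. We do not claim that its dependence on $C$, $W$ or $1-\gamma$ is optimal.

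## 5. Related Work

Earlier guarantees for the $l_1$ fixed point restrict the data. Johns et al. (2010) formulate it as a linear complementarity problem and prove uniqueness under the P-matrix condition. Ghavamzadeh et al. (2011) prove uniqueness and error bounds along a single on-policy trajectory, with rate $m^{-1/4}$ for general features and a faster rate under a compatibility condition. Off-policy work has mostly changed the estimator or the solver (Geist et al., 2012; Liu et al., 2012; Suzuki & Slavakis, 2026), and Manek and Kolter (2022) show by example that $l_2$ regularization does not remove off-policy failures. We keep the original estimator and find the exact condition on the basis.

For unregularized methods, the stability of aggregation and averagers is due to Gordon (1995) and Tsitsiklis and Van Roy (1996). The work closest to Lemma 3.1 is that of Hutter et al. (2019). They characterize uniqueness for projected Bellman equations through the sets on which functions in the span are extreme, and they show that aggregation qualifies. Our proof starts from the same observation about extremes, and goes on to list the subspaces that work for all sampling distributions. Perdomo et al. (2023) and Wu et al. (2025) give exact conditions for a fixed instance, which is a complementary question.

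The link between submodularity and convexity is due to Lovász (1983). The equivalence of (c) and (d) in Theorem 3.3 is a form of the classical description of generalized polymatroids (Fujishige, 2005), and we included its proof for completeness. Frank et al. (2014) recognize these polyhedra in polynomial time, so our theorem makes the safety of a rational non-negative basis efficiently checkable. It is also known that total variation and other submodular penalties act on level sets and preserve order (Chambolle & Darbon, 2009; Bach, 2011). What we add is the converse: for non-negative features, uniqueness of the TD fixed point already forces this structure.

Finally, the coverage condition in Theorem 4.1 comes from Munos (2003). The idea of combining it with a max-norm contraction, so that only the true value function needs to be representable, is used by Xie and Jiang (2021). Their method handles control and arbitrary finite function classes, but it enumerates pairs of functions and has rate $m^{-1/4}$. Weaker coverage is insufficient for general classes (Foster et al., 2022; Jia et al., 2024), and another recent approach reweights the samples by occupancy ratios (van der Laan & Kallus, 2025). The supervised rate for total variation penalties is due to Mammen and van de Geer (1997).

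## 6. Conclusion

We have determined the bases for which the $l_1$ regularized temporal difference fixed point is unique on all off-policy problems, and those for which value iteration always finds it. For non-negative features both properties are equivalent to submodularity of the representation cost. On such bases, under one-step coverage, the original fixed point learns a value function of bounded cost from a number of off-policy samples that is logarithmic in the number of features.
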